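\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Recovery Guarantee for Accelerated Structured Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a sum $x$ of $r$ complex sinusoids is observed after a fraction $\alpha$ of its samples has been corrupted. Cai, Cai, Wang and Yin proved that their algorithm, Accelerated Structured Alternating Projections (ASAP), recovers $x$ at a linear rate. Their proof rests on a double Neumann series for an augmented Hermitian matrix. We give a self-contained proof from three short lemmas, one each for thresholding, truncating an SVD, and projecting onto a tangent space. A three-term matrix identity takes the place of the series. The argument retains all the error bounds and parameter choices of the original guarantee. It also raises the tolerable corruption ratio from order $1/(\mu c_s r\kappa)^2$ to order $1/(\mu c_s r\kappa)$, where $\mu$, $c_s$ and $\kappa$ measure the incoherence, shape and conditioning of the Hankel matrix of $x$.
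\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the removal of outliers from a fully sampled, spectrally sparse signal. Such a signal is a vector $x\in\C^n$ with entries
\[
x_t=\sum_{j=1}^r a_j e^{(2\pi\imath f_j-d_j)t},\qquad t=0,\dots,n-1,
\]
whose amplitudes $a_j$, frequencies $f_j$ and damping factors $d_j$ are unknown. One observes $z=x+s$, where $s$ has few non-zero entries, of arbitrary sizes and locations, and asks for $x$.

The Hankel matrix of $x$ has rank at most $r$, so this is a structured case of robust principal component analysis (RPCA). Chen and Chi \cite{emac} treated it by convex relaxation. The non-convex method SAP \cite{sap} alternates between thresholding and low-rank approximation, like the RPCA algorithm of Netrapalli et al.\ \cite{altproj}. Cai, Cai, Wang and Yin \cite{asap}, building on \cite{accaltproj}, made each iteration cheaper by projecting onto a tangent space first, and proved that the resulting algorithm, ASAP, converges linearly. The later methods HSGD \cite{hsgd} and HSNLD \cite{hsnld} update a factorization instead, and their analyses do not cover ASAP. Table~\ref{tab:comparison} lists the guarantees. We know of no proof for ASAP other than the original one, whose corruption bound is still the one used in a 2026 application \cite{dynamical}.

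The difficulty is that thresholding needs an entrywise error bound, whereas a truncated SVD is naturally controlled in the spectral norm. Following \cite{altproj,accaltproj}, the proof in \cite{asap} passes to augmented Hermitian matrices and expands their eigenvectors in Neumann series. It then estimates the resulting double series four times: entrywise and row-wise, for the iteration and for the initialization. In all it uses twelve lemmas and imports four more from \cite{altproj,accaltproj}.

\begin{table}[t]
\caption{Stated guarantees for non-convex robust Hankel recovery.}
\label{tab:comparison}
\centering
\begin{tabular}{|c|c|c|}
\hline
 & Tolerable corruption ratio & Flops per iteration\\ \hline
SAP \cite{sap} & $\cO(1/(\mu c_s r))$ & $\cO(r^2n\log n)$\\ \hline
HSGD \cite{hsgd} & $\cO(1/(\mu c_s\max\{(r\kappa)^{3/2},r\kappa^2\}))$ & $\cO(r^2n+rn\log n)$\\ \hline
HSNLD \cite{hsnld} & $\cO(1/(\mu c_s r\kappa^2))$ & $\cO(r^2n+rn\log n)$\\ \hline
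ASAP, as analyzed in \cite{asap} & $\cO(1/(\mu c_s r\kappa)^2)$ & $\cO(r^2n+rn\log n)$\\ \hline
ASAP, as analyzed here & $\cO(1/(\mu c_s r\kappa))$ & $\cO(r^2n+rn\log n)$\\ \hline
\end{tabular}
\end{table}

We make two contributions. The first is a proof with no series, no augmentation and no alignment of singular vectors. We write the error of a truncated SVD as a sum of three products, each of which is bounded entrywise by the Cauchy--Schwarz inequality (Lemma~\ref{lem:svd}). The hypothesis of this lemma is met both by sparse errors and by tangent space errors, so one estimate serves the initialization and the iteration alike. The second contribution is the better tolerance in Table~\ref{tab:comparison}, which the same proof gives without extra work.

Several ingredients come from earlier work, although we prove each in the form needed here. The induction hypothesis is that of \cite{asap}, and the thresholding argument goes back to \cite{altproj}. Bounding the rows of the left and right singular vectors in terms of each other, as in the first half of Lemma~\ref{lem:svd}, is an idea we take from Cape, Tang and Priebe \cite[Theorems~3.1 and~3.8]{cape}; see also \cite{fan}. Spectral and row norms are routinely tracked together in matrix completion \cite{ding,wangwei,cailuyou}. The passage from rows to entries in \cite[Lemma~1]{wangwei} is the closest one we know to ours, but it uses an alignment and costs a factor $\kappa$. Finally, the two second-order estimates in Lemma~\ref{lem:tangent} are familiar from Riemannian optimization. The first is from \cite{wei,accaltproj}, and the second uses a low-rank retraction of the kind surveyed in \cite{absil}.

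\subsection{Formulation and Assumptions}

Let $n_1+n_2=n+1$. The Hankel map $\cH:\C^n\to\C^{n_1\times n_2}$ is given by $[\cH(v)]_{ij}=v_{i+j}$, with indices starting at $0$. Its left inverse $\cH^\dagger$ averages each anti-diagonal. Put $L=\cH(x)$. Writing $\|\cdot\|_\infty$ for the largest modulus of an entry, we have
\begin{equation}\label{eq:hankel}
\|x\|_\infty=\|L\|_\infty,\qquad
\|x-\cH^\dagger(X)\|_\infty\le\|L-X\|_\infty\quad\text{for all }X\in\C^{n_1\times n_2}.
\end{equation}
Let $c_s=\max\{n/n_1,n/n_2\}$. An $n_1\times n_2$ matrix is called \emph{$\nu$-incoherent} if it has rank $r$ and every row of the two singular vector matrices in its compact SVD has Euclidean norm at most $\sqrt{\nu c_s r/n}$. Our assumptions are the following.

\medskip\noindent\textbf{A1.} \emph{The matrix $L$ is $\mu$-incoherent.}

\medskip\noindent\textbf{A2.} \emph{The vector $s$ has at most $\alpha n$ non-zero entries, where
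\[
0<\alpha\le\frac{1}{3200\,\mu c_s r\kappa}
\]
and $\kappa$ is the ratio of the largest to the smallest non-zero singular value of $L$.}

\subsection{Notations and Paper Organization}

For a matrix $X$, we write $\sigma_i(X)$ for the $i$-th singular value, $\|X\|_2$ for the spectral norm, $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row, $X^+$ for the pseudoinverse, and $\cD_rX$ for the SVD truncated to $r$ terms. The compact SVD of $L$ is $U\Sigma V^*$, and
\[
P=UU^*,\qquad Q=VV^*,\qquad \sigma=\sigma_r(L),\qquad
\theta=\sqrt{\frac{\mu c_s r}{n}},\qquad \tau=4\alpha\mu c_s r\kappa .
\]
Thus $\sigma_1(L)=\kappa\sigma$ and $\alpha n\theta^2=\tau/(4\kappa)$, and A2 says that $\tau\le1/800$.

We use two textbook facts. The first is Weyl's inequality $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_2$, which implies
\begin{equation}\label{eq:ey}
\|X-\cD_rX\|_2=\sigma_{r+1}(X)\le\|X-Y\|_2\qquad\text{whenever }\rank Y\le r.
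\end{equation}
The second is Schur's test: if all absolute row and column sums of $X$ are at most $\delta$, then $\|X\|_2\le\delta$.

Section~\ref{sec:algorithms} recalls ASAP and states the guarantee, Section~\ref{sec:proofs} proves it, and Section~\ref{sec:conclusion} concludes. Since the algorithm is unchanged, we refer to \cite{asap} for its implementation and for experiments.

\section{Algorithms}\label{sec:algorithms}

Both phases below are those of \cite{asap}. The hard thresholding operator $\cT_\zeta$ sets to zero the entries of modulus at most $\zeta$ and keeps the others.

\subsection{Main Algorithm}

Given a rank $r$ estimate $L_k$, let $P_k$ and $Q_k$ be the orthogonal projections onto the ranges of $L_k$ and $L_k^*$. The projection onto the tangent space $T_k$ at $L_k$ is
\[
\cP_{T_k}X=X-(I-P_k)X(I-Q_k).
\]
With parameters $\beta$ and $\gamma$, one iteration of ASAP computes
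\begin{equation}\label{eq:asap}
\begin{aligned}
\zeta_{k+1}&=\beta\gamma^k\sigma_1(L_k), &\qquad s_{k+1}&=\cT_{\zeta_{k+1}}(z-x_k),\\
L_{k+1}&=\cD_r\cP_{T_k}\cH(z-s_{k+1}), & x_{k+1}&=\cH^\dagger(L_{k+1}).
\end{aligned}
\end{equation}

\subsection{Initialization}

The starting point is computed without a tangent space, using a separate parameter $\beta_{init}$:
\begin{equation}\label{eq:init}
\zeta_0=\beta_{init}\,\sigma_1(\cH(z)),\qquad s_0=\cT_{\zeta_0}(z),\qquad
L_0=\cD_r\cH(z-s_0),\qquad x_0=\cH^\dagger(L_0).
\end{equation}

\subsection{Recovery Guarantee}

The guarantee is that the iterates obey
\begin{equation}\label{eq:goal}
\|L-L_k\|_2\le2\tau\gamma^k\sigma,\qquad
\|x-x_k\|_\infty\le\frac{1-2\tau}{2}\,\theta^2\gamma^k\sigma .
\end{equation}
These are exactly the bounds of \cite{asap}, where the coefficient $\frac{1-2\tau}{2}\theta^2$ is written as $\frac{\tau-2\tau^2}{8\alpha\kappa n}$.

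\begin{theorem}[Local Convergence]\label{thm:local}
Assume A1 and A2. Let $\beta=\frac{\mu c_s r}{2\kappa n}$, $\gamma\in(1/\sqrt{12},1)$ and $1\le\lambda\le1/(800\tau)$. Suppose that $L_0$ is $4\mu\lambda^2$-incoherent and that $(L_0,x_0)$ satisfies \eqref{eq:goal} with $k=0$. Then for every $k\ge1$ the iterates \eqref{eq:asap} satisfy \eqref{eq:goal}, and $L_k$ is $4\mu$-incoherent.
\end{theorem}

\begin{theorem}[Sufficient Initialization]\label{thm:init}
Assume A1 and A2, and let
\[
\frac{\mu c_s r\,\sigma_1(L)}{n\,\sigma_1(\cH(z))}\le\beta_{init}\le\frac{3\mu c_s r\,\sigma_1(L)}{n\,\sigma_1(\cH(z))}.
\]
Then the output of \eqref{eq:init} satisfies \eqref{eq:goal} with $k=0$, and $L_0$ is $4\mu$-incoherent.
\end{theorem}

Taking $\lambda=1$, we conclude that under A1 and A2 the complete algorithm converges linearly to $x$.

\medskip\noindent\textbf{Remark 1:} These theorems contain \cite[Theorems~1 and~2]{asap}. Those assume $\alpha\le c/(\mu c_s r\kappa)^2$ for a small unspecified constant $c$, and have $4\mu\kappa^2$ as the incoherence level of every $L_k$, including $L_0$. Since $1\le r=\|U\|_F^2\le n_1\theta^2\le\mu c_s r$, their assumption with $c=1/3200$ gives $\kappa\tau\le1/800$. So A2 holds and we may take $\lambda=\kappa$. Moreover, this one constant serves the whole range of $\gamma$, whereas the original proof requires $\gamma\ge1/\sqrt{12}+4\tau$.

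\medskip\noindent\textbf{Remark 2:} It was suggested in \cite[Remark~1]{asap} that one factor $\mu c_s r$ in the tolerance might be removable. Assumption A2 removes it, together with one factor $\kappa$. The remaining $\kappa$ is due to the initialization. Indeed, the proof of Theorem~\ref{thm:local} uses the definition of $\tau$ only through the inequality $4\alpha\mu c_s r\le\tau$.

\subsection{Extension to Multi-Dimensional Signals}

The Hankel structure enters the proofs only through \eqref{eq:hankel} and the fact that each row and column of $\cH(v)$ consists of distinct coordinates of $v$. The multi-level Hankel map and its averaging left inverse share these properties. Both theorems therefore hold in any dimension, with $n$ the total number of samples.

\section{Proofs}\label{sec:proofs}

\subsection{Definitions and Auxiliary Lemmas}

\begin{definition}
For a matrix $X$ of any size, let
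\[
\|X\|_\theta=\max\{\|X\|_2,\ \|X\|_{2,\infty}/\theta\}.
\]
A matrix $Z\in\C^{n_1\times n_2}$ is \emph{$\delta$-small} if $\|Z\|_2\le\delta$, $\|ZX\|_\theta\le\delta\|X\|_\theta$ and $\|Z^*Y\|_\theta\le\delta\|Y\|_\theta$ for all $X$ and $Y$ of compatible sizes.
\end{definition}

A row of $XY$ is a row of $X$ times $Y$, and an entry of $XY^*$ is an inner product of two rows. Hence
\begin{equation}\label{eq:rules}
\|XY\|_\theta\le\|X\|_\theta\|Y\|_2,\qquad
\|XY^*\|_\infty\le\theta^2\|X\|_\theta\|Y\|_\theta .
\end{equation}
By A1, each of $U,V,P,Q$ has $\theta$-norm $1$. Therefore
\begin{equation}\label{eq:proj}
\|PX\|_\theta\le\|X\|_2,\qquad \|(I-P)X\|_\theta\le2\|X\|_\theta,
\end{equation}
and the same holds for $Q$.

\begin{lemma}[Thresholding]\label{lem:threshold}
Let $y\in\C^n$ satisfy $\|x-y\|_\infty\le\zeta$, and let $s'=\cT_\zeta(z-y)$. Then $\cH(z-s')=L+E$, where $E$ is $\delta$-small with $\delta=\alpha n(\zeta+\|x-y\|_\infty)$.
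\end{lemma}

\begin{proof}
We have $E=\cH(s-s')$. Outside $\supp(s)$ the vector $z-y$ agrees with $x-y$, so $s'$ vanishes there. Thus $s-s'$ has at most $\alpha n$ non-zero entries. Each has modulus at most $\zeta+\|x-y\|_\infty$, because $s-s'=(z-y-s')-(x-y)$. The absolute row and column sums of $E$ are therefore at most $\delta$. Schur's test gives $\|E\|_2\le\delta$, and the triangle inequality gives $\|EX\|_{2,\infty}\le\delta\|X\|_{2,\infty}$ and $\|E^*Y\|_{2,\infty}\le\delta\|Y\|_{2,\infty}$.
\end{proof}

The next lemma replaces all four series estimates of \cite{asap}.

\begin{lemma}[Truncation]\label{lem:svd}
Let $Z$ be $\delta$-small with $\delta\le\sigma/5$. Then $\hat L=\cD_r(L+Z)$ is $4\mu$-incoherent, and
\[
\|L-\hat L\|_2\le2\delta,\qquad \|L-\hat L\|_\infty\le14\,\theta^2\delta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ey}, $\|L+Z-\hat L\|_2\le\delta$, which gives the spectral bound. By Weyl's inequality, $\sigma_r(\hat L)\ge4\sigma/5$, so $\hat L$ has rank $r$. Let $\hat U\hat\Sigma\hat V^*$ be its compact SVD. Multiplying $\hat U\hat\Sigma=(L+Z)\hat V$ by $I-P$, and $\hat V\hat\Sigma=(L+Z)^*\hat U$ by $I-Q$, eliminates $L$:
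\[
A:=(I-P)\hat U\hat\Sigma=(I-P)Z\hat V,\qquad
B:=(I-Q)\hat V\hat\Sigma=(I-Q)Z^*\hat U .
\]
Put $m=\max\{\|\hat U\|_\theta,\|\hat V\|_\theta\}$. By \eqref{eq:proj}, both $\|A\|_\theta$ and $\|B\|_\theta$ are at most $2\delta m$. Since $\hat U=P\hat U+A\hat\Sigma^{-1}$ and $\hat V=Q\hat V+B\hat\Sigma^{-1}$, we get
\[
m\le1+\frac{2\delta m}{4\sigma/5}\le1+\frac m2 .
\]
So $m\le2$, which is the claimed incoherence, and $\|A\|_\theta,\|B\|_\theta\le4\delta$.

Now split $\hat L=P\hat LQ+(I-P)\hat L+P\hat L(I-Q)$ and subtract $L=PLQ$. This gives
\begin{equation}\label{eq:three}
\hat L-L=P(\hat L-L)Q+A\hat V^*+(P\hat U)B^* .
\end{equation}
By \eqref{eq:rules} and \eqref{eq:proj}, the entries of the three terms are bounded by $2\delta\theta^2$, $8\delta\theta^2$ and $4\delta\theta^2$, respectively.
\end{proof}

\subsection{Local Analysis}

It remains to account for the tangent space projection.

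\begin{lemma}[Tangent Projection]\label{lem:tangent}
Let $\lambda\ge1$ and $b\le\sigma/20$. Suppose that $L_k$ is $4\mu\lambda^2$-incoherent, that $\|L-L_k\|_2\le2b$, and that $E$ is $(b/4)$-small. Put $M=\cP_{T_k}(L+E)$. Then $M-L$ is $7\lambda b$-small, and
\[
\|L-\cD_rM\|_2\le\frac b2+\frac{10b^2}{\sigma}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=L-L_k$, so that $(I-P_k)L=(I-P_k)\Delta$ and $L(I-Q_k)=\Delta(I-Q_k)$. By the definition of $\cP_{T_k}$,
\begin{equation}\label{eq:tangent}
M-L=EQ_k+P_kE(I-Q_k)-R,\qquad R:=(I-P_k)L(I-Q_k).
\end{equation}
Incoherence gives $\|P_k\|_\theta,\|Q_k\|_\theta\le2\lambda$, and hence $\|(I-P_k)P\|_\theta\le3\lambda$. Since $L=PL$, we have $R=(I-P_k)P\Delta(I-Q_k)$. Thus \eqref{eq:rules} and \eqref{eq:tangent} yield
\[
\|M-L\|_\theta\le\frac b4\cdot2\lambda+2\lambda\cdot\frac b4+3\lambda\cdot2b=7\lambda b .
\]
The same argument applied to the adjoints gives $\|(M-L)^*\|_\theta\le7\lambda b$. By \eqref{eq:rules}, $M-L$ is $7\lambda b$-small.

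Since $L=LL^+L$, we also have $R=(I-P_k)\Delta L^+\Delta(I-Q_k)$. So \eqref{eq:tangent} gives
\[
\|M-L\|_2\le\frac b2+\frac{4b^2}{\sigma}.
\]
Finally, put $W=\Delta+E$ and $G=(I-P_k)WL_k^+$. Then $G=GP_k$ and
\[
M=P_k(L_k+W)+(I-P_k)WQ_k=P_k(L_k+W)+GL_k .
\]
Hence $M+GW=(I+G)P_k(L_k+W)$ has rank at most $r$. By \eqref{eq:ey} and Weyl's inequality,
\[
\|M-\cD_rM\|_2\le\|GW\|_2\le\frac{\|W\|_2^2}{\sigma_r(L_k)}\le\frac{(9b/4)^2}{\sigma-2b}\le\frac{6b^2}{\sigma}.
\]
Adding the two spectral bounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We argue by induction, noting that $\tau\le\lambda\tau\le1/800$ and $\gamma>0.28$. Suppose that \eqref{eq:goal} holds at step $k$ and that $L_k$ is $4\mu\lambda^2$-incoherent. Put $b=\tau\gamma^k\sigma$. By Weyl's inequality, $|\sigma_1(L_k)-\kappa\sigma|\le2\tau\kappa\sigma$. Since $\beta=\theta^2/(2\kappa)$, it follows that
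\[
\|x-x_k\|_\infty\le\frac{1-2\tau}{2}\,\theta^2\gamma^k\sigma\le\zeta_{k+1}\le\frac{1+2\tau}{2}\,\theta^2\gamma^k\sigma .
\]
Consequently $\alpha n(\zeta_{k+1}+\|x-x_k\|_\infty)\le\alpha n\theta^2\gamma^k\sigma\le b/4$. By Lemma~\ref{lem:threshold}, $\cH(z-s_{k+1})=L+E$ with $E$ being $(b/4)$-small. Lemma~\ref{lem:tangent} now applies, with $\cD_rM=L_{k+1}$, and gives
\[
\|L-L_{k+1}\|_2\le\Big(\frac12+10\tau\Big)b\le2\gamma b=2\tau\gamma^{k+1}\sigma .
\]
It also lets us apply Lemma~\ref{lem:svd} to $Z=M-L$ with $\delta=7\lambda b\le\sigma/5$. Hence $L_{k+1}$ is $4\mu$-incoherent, and by \eqref{eq:hankel},
\[
\|x-x_{k+1}\|_\infty\le98\lambda\tau\,\theta^2\gamma^k\sigma\le\frac18\,\theta^2\gamma^k\sigma\le\frac{1-2\tau}{2}\,\theta^2\gamma^{k+1}\sigma .
\]
As $\lambda\ge1$, the induction hypothesis holds at step $k+1$.
\end{proof}

\subsection{Initialization}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
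By \eqref{eq:hankel}, \eqref{eq:rules} and the choice of $\beta_{init}$,
\[
\|x\|_\infty=\|U\Sigma V^*\|_\infty\le\theta^2\kappa\sigma\le\zeta_0\le3\theta^2\kappa\sigma .
\]
Since $4\alpha n\theta^2\kappa\sigma=\tau\sigma$, Lemma~\ref{lem:threshold} with $y=0$ shows that $\cH(z-s_0)-L$ is $\tau\sigma$-small. By Lemma~\ref{lem:svd} and \eqref{eq:hankel}, $L_0$ is $4\mu$-incoherent, $\|L-L_0\|_2\le2\tau\sigma$, and
\[
\|x-x_0\|_\infty\le14\tau\,\theta^2\sigma\le\frac{1-2\tau}{2}\,\theta^2\sigma . \qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The recovery guarantee of ASAP follows from Weyl's inequality, Schur's test and a few finite matrix identities, of which \eqref{eq:three} supplies the entrywise control. The same argument shows that the algorithm tolerates a corruption ratio of order $1/(\mu c_s r\kappa)$. We have not tried to optimize the constants. The analysis leaves open whether the last factor $\kappa$, which separates this tolerance from that of SAP, can be removed without changing the algorithm.

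\end{document}
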